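# Ridge-Driven Feature Learning in Random Feature Representation Boosting

Claude

*Autonomous unpublished manuscript*

## Abstract

Random feature representation boosting (RFRBoost) builds a deep residual network without training any hidden weight. We ask whether it can nevertheless learn features, and find that the answer depends on the ridge penalty $\lambda$ of the linear head. For squared loss and unpenalized residual blocks, an exact covariance identity shows that every $\lambda>0$ collapses the representation onto the current prediction, at a rate that does not depend on the labels. Fresh random ReLU features then calibrate the predictor. As a result, RFRBoost learns every monotone Lipschitz single-index model with polynomial depth, width and sample size, assuming only moment bounds and no weak learning condition. With $\lambda=0$, the same algorithm needs exponentially many random features on an explicit model of this class, even with infinite data. Our bound on the depth has the optimal dependence on the penalty, the learning rate and the input variance, up to logarithms.

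## 1. Introduction

A random feature neural network (RFNN) is a linear model over a fixed feature map, and it shares the limitations of such models. In high dimension it cannot efficiently learn even a single neuron (Yehudai & Shamir, 2019; Kamath et al., 2020). Zozoulenko, Cass & Gonon (2025) introduced RFRBoost, which stacks random layers into a ResNet
$$\Phi_{t+1}=\Phi_t+\eta A_tf_t$$
by fitting the linear map $A_t$ and then refitting a linear head $W_{t+1}$. They found that it clearly outperforms RFNNs. Their risk bound assumes a weak learning condition at every layer, so it does not identify a problem on which depth overcomes the limitations of fixed features.

There is reason to doubt that such a problem exists. Each block moves the representation only along the column space of the head. For scalar labels it changes one direction among $D$, and an isotropic random neuron in the next layer gives that direction no special weight.

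What changes this picture is the ridge penalty on the head, which is used in the experiments of Zozoulenko et al. but is absent from their risk bound. The head shrinks the prediction, and the next block undoes the shrinkage by stretching the representation along the head. After enough layers this direction dominates, and a random neuron is close to a one-dimensional function of the prediction. The network can then adapt to an unknown link function.

### 1.1 Contributions

- **Collapse of the Representation:** After $t$ layers, the second moment of $\Phi_t$ is at least $2\eta\lambda t$ in every direction used by the head. Its total over the remaining directions never increases (Theorem 3.1).
- **Guarantees without Weak Learning:** RFRBoost learns $\varphi(\theta(x))$ for an unknown monotone Lipschitz link $\varphi$. The index $\theta$ may be linear, or an infinite-width RFNN of bounded norm (Theorem 3.4). To our knowledge, this is the first guarantee for representation boosting that needs no weak learning condition and covers a class that is exponentially hard for fixed features.
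- **Exponential Separation:** Setting $\lambda=0$ raises the required number of random features from polynomial to exponential in the input dimension, at constant accuracy. For $\lambda>0$, depth of order $\mathbb E|X|^2/(\eta\lambda)$ is sufficient for constant accuracy, and necessary up to logarithms (Theorem 4.1).

### 1.2 Related literature

**Layer-wise ResNets:** Huang et al. (2018), Nitanda & Suzuki (2018) and Suggala et al. (2020) analyze boosted ResNets under assumptions on the quality of the weak learners. The closest result beyond fixed features is due to Daniely (2026), who trains the outer weights of random residual blocks under a fixed orthogonal head. He learns deep hierarchies whose intermediate concepts are supplied as labels. Here there is a single label, and the network must isolate the useful direction itself. Barzilai (2026) separates learned from fixed features distribution-free by training hidden weights. His lower bound concerns sign representation and is not implied by our $L_2$ bounds.

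**Single-index Models:** Monotone single-index models are learned by Isotron (Kalai & Sastry, 2009; Kakade et al., 2011) and by calibrated multiaccuracy (Gopalan et al., 2023; Gollakota et al., 2023). Our passage from calibration to squared error follows this line of work, and the regularized link $\varphi(z)+\alpha z$ is taken from Gollakota et al. These methods, like multicalibration boosting (Globus-Harris et al., 2023), explicitly fit functions of the current prediction. We show that RFRBoost comes to do so by itself, and we do not claim better exponents than dedicated algorithms achieve.

**Weight Decay and Collapse:** Neural collapse (Papyan et al., 2020) has been studied for unconstrained features under an optimal head by Han et al. (2022). Li & Huang (2026) obtain low-rank steady states when the features are also penalized. The idea that the residual left by weight decay drives feature learning appears in Tian (2025) and in Pracher et al. (2026). The latter derive the time scale $1/(\eta\lambda)$ in a reduced one-mode model. Our bounds hold for the actual iterates of a finite network, with no penalty on the features.

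**Lower Bounds:** Using band-limited input densities to defeat ridge functions is an idea of Eldan & Shamir (2016); see also Shamir (2018). We use it to solve the whole boosting trajectory exactly.

## 2. Representation Boosting with a Ridge Head

Let $(X,Y)\sim\mu$ take values in $\mathbb R^q\times\mathbb R^d$ and have finite second moments. The measure $\mu$ may be a population law or an empirical measure. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L_2(\mu)$, $\|\cdot\|_4$ for the $L_4(\mu)$ norm, and $|\cdot|$ for the Euclidean or Frobenius norm. The symbol $\mathbf E$ averages over random weights and training samples, and $C$ denotes absolute constants.

For a square-integrable representation $\Phi_t:\mathbb R^q\to\mathbb R^D$, put $\Sigma_t=\mathbb E_\mu[\Phi_t\Phi_t^\top]$ and $\tau=\operatorname{tr}\Sigma_0$.

> **Algorithm 1** (Greedy RFRBoost with a ridge head)
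>
> **Input:** $\mu$, depth $T$, learning rate $\eta\in(0,1]$, penalty $\lambda$, initial representation $\Phi_0$.
>
> For $t=0,\dots,T-1$:
>
> **Step 1:** Fit the head $W_t=(\Sigma_t+\lambda I)^{-1}\mathbb E_\mu[\Phi_tY^\top]$. Set $F_t=W_t^\top\Phi_t$ and $r_t=Y-F_t$.
>
> **Step 2:** Generate square-integrable features $f_t$ with span $V_t$. Let $h_t$ be the coordinatewise least squares fit of $r_t$ in $V_t$.
>
> **Step 3:** Set $g_t=W_t(W_t^\top W_t)^{-1}h_t$ and $\Phi_{t+1}=\Phi_t+\eta g_t$.
>
> **Output:** $F_T$, computed as in Step 1.

The block $g_t=A_tf_t$ solves the dense sandwiched least squares problem $\min_A\|r_t-W_t^\top Af_t\|^2$ of Zozoulenko et al. They tune the head and block penalties separately. We penalize every head and set the block penalty to zero. For $d=1$, their gradient variant with exact line search produces the same block.

Let $U_t$ be the column space of $W_t$, and let $P_t$ be the orthogonal projection onto it. We use two conditions.

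**(A)** The coordinates of $\Phi_t$ belong to $V_t$ for every $t$.

**(B)** $W_0$ has rank $d$, and either $\eta=1$ or $\Sigma_0U_0\subseteq U_0$.

Condition (A) holds for any features once $\Phi_t$ is appended to them, like the direct links of Pao et al. (1994). For $d=1$, the rank condition only says that $W_0\ne0$, without which the functional gradient vanishes. If $\Phi_0$ is whitened, (B) allows every learning rate.

**Definition 2.1.** Let $\sigma(z)=\max(z,0)$, $s_t^2=\operatorname{tr}\Sigma_t$ and $m>\max(q,D)$. The *paired ReLU layer* consists of the $p=4m$ features
$$f_t(x)=\sigma\big(\pm(B_t\Phi_t(x)/s_t+b_t),\ \pm(C_tx+c_t)\big),$$
where $B_t,b_t,C_t,c_t$ have $m$ rows and independent standard Gaussian entries.

This is the concatenated layer of RFRBoost, with a scalar normalization and the sign pairing of Shang et al. (2016). Since $\sigma(z)-\sigma(-z)=z$, the space $V_t$ almost surely contains all affine functions of $\Phi_t$ and of $x$. In particular, (A) holds.

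## 3. Feature Learning in RFRBoost

This section is outlined as follows. We first determine the geometry of the representation. We then show that this geometry calibrates the predictor, and finally we derive a risk bound.

### 3.1 Collapse of the Representation

**Theorem 3.1.** *Let $\lambda>0$ and assume (A) and (B). Then every $W_t$ has rank $d$, and*
$$\Sigma_{t+1}=\Sigma_t+2\eta\lambda P_t+\eta^2\,\mathbb E_\mu[g_tg_t^\top].\tag{1}$$
*Moreover:*

1. *$\|(I-P_t)\Phi_t\|^2$ is nonincreasing in $t$, and hence at most $\tau$;*
2. *$v^\top\Sigma_tv\ge2\eta\lambda t\,|v|^2$ for all $v\in U_t$;*
3. *$\Sigma_t/(2\eta\lambda t)-P_t\to0$ as $t\to\infty$.*

*Proof.* See Appendix A. ∎

The theorem is deterministic and makes no assumption on the quality of the features. The component $P_t\Phi_t=W_t(W_t^\top W_t)^{-1}F_t$ is a linear image of the prediction. After rescaling, the representation therefore approaches a whitened copy of $F_t$.

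The main difficulty is that the head rotates, which could spread the growth in (1) over many directions. For $\eta=1$ this is prevented by the identity
$$W_{t+1}=\Sigma_{t+1}(\Sigma_{t+1}+\lambda I)^{-1}W_t.\tag{2}$$
Refitting the head is thus a step of subspace iteration, and it can only turn the head towards directions of larger variance.

Part 2 also gives $|W_t|^2\le\|Y\|^2/(2\eta\lambda t)$. A ridge head therefore leaves every set with singular values bounded below, such as the one used in Theorem 3.4 of Zozoulenko et al.

### 3.2 Calibration

From now on, $d=1$ and the layers are paired ReLU layers. Let $\mathbf E_t$ denote expectation given the training measure and the layers that define $\Phi_t$. Put
$$\delta_t^2=\mathbf E_t\|h_t\|^2,\qquad\rho_t^2=\frac{\tau}{\tau+2\eta\lambda t}.$$
Define the hinges $k_v(z)=\sigma(z-v)$ for $v\ge0$ and $k_v(z)=\sigma(v-z)$ for $v<0$.

**Proposition 3.2.** *Let $\lambda>0$ and $\|Y\|\le2$, and assume (B). Then $\sum_t\mathbf E\delta_t^2\le4/\eta$, and*
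$$\int_{\mathbb R}\frac{|\langle r_t,k_v(F_t)\rangle|}{1+v^2}\,dv\le C\big(\delta_t+\rho_t^{5/6}\big).$$

*Proof.* See Appendix B. ∎

No model for the labels is assumed. At most depths, the residual is nearly uncorrelated with smooth functions of the prediction.

### 3.3 Theoretical Guarantees

For $\omega\in\mathbb R^{q+1}$ write $\sigma_\omega(x)=\sigma(\omega^\top(x,1))$, and let $\pi$ be the standard Gaussian law on $\mathbb R^{q+1}$.

**Definition 3.3.** The law $\mu$ is a *monotone index model* of complexity $R$ if $\mathbb E_\mu[Y\mid X]=F^*(X)=\varphi(\theta(X))$, where $\varphi$ is nondecreasing and 1-Lipschitz, $\|Y\|_4\le1$, $\|\theta\|_4\le1$, and
$$\theta=\ell+\int a(\omega)\sigma_\omega\,d\pi(\omega),\qquad R^2=\|\ell\|^2+\int a(\omega)^2\|\sigma_\omega\|^2d\pi(\omega),$$
with $\ell$ affine.

Single-index models have $a=0$ and $R\le1$. The normalization is harmless, since multiplying $Y$ by a constant multiplies $F_t$ by that constant and leaves $\Phi_t$ unchanged.

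**Theorem 3.4.** *Let $\mu$ be a monotone index model of complexity $R$. Let $\lambda>0$, let $\Phi_0$ be linear with $D\le q$, and suppose that*
$$\Delta:=\frac{1+R^2+\tau/\lambda}{\eta T}\le1.$$

*(a) If Algorithm 1 is run on $\mu$ and (B) holds, then*
$$\mathbf E\|F_T-F^*\|^2\le C\Delta^{1/12}.$$

*(b) Let it be run on $n\ge\mathcal V:=mqT^2\log(mT)$ independent samples, which are reused at every layer. The map $\Phi_0$ may depend on the sample, and $\tau$ is replaced in $\Delta$ by its expectation. Let $\mathcal B$ be the event that (B) holds on the sample, and let $\bar F_T$ be $F_T$ clipped at $\pm(n/\mathcal V)^{1/8}$. Then*
$$\mathbf E\big[\mathbf 1_{\mathcal B}\|\bar F_T-F^*\|_{L_2(\mu)}^2\big]\le C\big(\Delta+\mathcal V/n\big)^{1/12}.$$

*Proof.* See Appendix C. ∎

For $\Phi_0(x)=x$ and $\eta=1$, the event $\mathcal B$ is simply $\sum_iy_ix_i\ne0$. The bound does not depend on the size of this correlation or on the conditioning of the inputs.

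### 3.4 Time Complexity

The width $p=4(q+1)$ suffices for every accuracy, and each layer then costs $O(nq^2+q^3)$ operations. Excess risk $\epsilon$ is reached at depth $O\big(\epsilon^{-12}(1+R^2+\tau/\lambda)/\eta\big)$. The sample size and running time are polynomial in this depth and in $q$.

## 4. Hard Instances

Let $Z$ have density proportional to $(\sin(z/6)/z)^6$, rescaled to unit variance. It has a finite fourth moment, and its characteristic function $\chi$ vanishes outside $(-\beta,\beta)$ for an absolute constant $\beta$.

Fix $L\ge1$ and a set $S\subset\{1,\dots,q\}$ of size $1\le k<q$. Take independent copies $Z_j$ of $Z$, and let $X_j=Z_j$ for $j\in S$ and $X_j=LZ_j$ otherwise. With $u=\mathbf 1_S/\sqrt k$, define
$$Y_S=u^\top X+\varepsilon_S,\qquad\varepsilon_S=\frac{\sin(2\beta\sqrt k\,u^\top X)}{2\beta\sqrt k},\qquad\epsilon_k=\frac1{8\beta^2k}.$$
The link is nondecreasing and 2-Lipschitz, and $\|u^\top X\|_4\le C$. After multiplying $Y_S$ by an absolute constant, this is a single-index model as in Definition 3.3.

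**Theorem 4.1.** *Run Algorithm 1 on the law of $(X,Y_S)$, with $\Phi_0(x)=x$ and $0\le\eta\lambda\le1$. Put $\Lambda=1+3\eta\lambda T$. Then $F_T$ is linear and $\|F_T-Y_S\|^2\ge\epsilon_k$, except with probability at most*

*(a) $pT\,(q^2\Lambda/\tau)^{(q-1)/2}$, if $k=1$;*

*(b) $pT\binom qk^{-1/\Lambda}$, if $L=1$.*

*Moreover, if $L=1$, then for every $N$-dimensional space $V$ of functions of $X$, the average over $S$ of $\operatorname{dist}(Y_S,V)^2$ is at least $\epsilon_k\big(1-(N+q)/\binom qk\big)$.*

*Proof.* See Appendix D. ∎

For $\lambda>0$, the initial head on these instances is a nonzero multiple of $u$, which is an eigenvector of $\Sigma_0$. Hence (B) holds and Theorem 3.4 applies for every $\eta$.

**Zero versus positive penalty:** Take $k=1$ and choose $L$ so that $\tau=4q^2$. If $\lambda=0$, a network with $pT\le2^{q-2}$ random features has error at least the constant $\epsilon_1$ with probability at least $1/2$. If $\lambda=\eta=1$, width $O(q)$ and depth $O(q^2)$ reach any fixed accuracy.

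**Optimal depth:** By (a), the error is at least $\epsilon_1$ with probability at least $1/2$ whenever $q\ge2+\log_2(pT)$ and $1+3\eta\lambda T\le\tau/(4q^2)$. Taking $q$ of order $\log(pT)$ shows that the factor $\tau/(\eta\lambda)$ in Theorem 3.4 cannot be improved by more than $O(\log^2(pT))$.

**Fixed features:** Take $L=1$ and $k=\lfloor q/2\rfloor$. The inputs are then isotropic and their law does not depend on $S$. To reach average error $\epsilon_k/2$, which is of order $1/q$, an RFNN needs $2^{\Omega(q)}$ features and a kernel method needs $2^{\Omega(q)}$ samples. By (b), RFRBoost with $\lambda=0$ also needs $2^{\Omega(q)}$ features. With $\lambda=1$, polynomially many suffice.

## 5. Conclusion

The ridge penalty on the head of RFRBoost stretches the representation along the prediction, and this lets untrained neurons calibrate the network. The effect can make the difference between polynomial and exponential size.

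The exponent $1/12$ has not been optimized. Theorem 3.1 covers any activation with direct links, but the risk bound is proved only for paired ReLU layers. The lower bound for RFRBoost concerns the population algorithm with Gaussian weights. Penalized blocks, cross-entropy loss, and learning rates $\eta<1$ without the invariance in (B) remain open.

## A. Covariance Calculations

In this section we prove Theorem 3.1. The normal equations of the head are
$$\mathbb E_\mu[\Phi_tr_t^\top]=\lambda W_t.\tag{3}$$
They give $\langle F_t,r_t\rangle=\lambda|W_t|^2\ge0$, and hence $\|F_t\|,\|r_t\|\le\|Y\|$.

**Step 1: Descent and rank.** For $a\in\mathbb R^d$, let
$$J_t(a)=\min_w\big\{\|a^\top Y-w^\top\Phi_t\|^2+\lambda|w|^2\big\}=\|a^\top Y\|^2-a^\top W_t^\top(\Sigma_t+\lambda I)W_ta.$$
Suppose that $W_t$ has rank $d$. Then $Y-W_t^\top\Phi_{t+1}=r_t-\eta h_t$, so the choice $w=W_ta$ at depth $t+1$ gives
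$$J_{t+1}(a)\le J_t(a)-\eta(2-\eta)\|a^\top h_t\|^2.\tag{4}$$
By induction, $W_t^\top(\Sigma_t+\lambda I)W_t\succeq c_0I$ for all $t$, where $c_0>0$ is the least eigenvalue of this matrix at $t=0$. Thus every $W_t$ has rank $d$. Summing (4) over $t$ and over an orthonormal basis of $\mathbb R^d$ gives
$$\eta\sum_t\|h_t\|^2\le\|Y\|^2.\tag{5}$$

**Step 2: The block.** By (A) and (3), $\mathbb E_\mu[\Phi_th_t^\top]=\lambda W_t$. Hence $\mathbb E_\mu[\Phi_tg_t^\top]=\lambda P_t$, and expanding $\Sigma_{t+1}$ proves (1). Since $g_t$ takes values in $U_t$, we obtain
$$\operatorname{tr}\big((I-P_t)\Sigma_{t+1}\big)=\operatorname{tr}\big((I-P_t)\Sigma_t\big),\qquad P_t\Sigma_{t+1}P_t\succeq P_t\Sigma_tP_t+2\eta\lambda P_t.\tag{6}$$

**Step 3: The head.** Write $\Sigma=\Sigma_{t+1}$. We claim that each ordered eigenvalue of the compression of $\Sigma$ to $U_{t+1}$ is at least the corresponding eigenvalue of its compression to $U_t$.

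Suppose first that $\Sigma_tU_t\subseteq U_t$. Then the columns of $\mathbb E_\mu[\Phi_tY^\top]=(\Sigma_t+\lambda I)W_t$ lie in $U_t$, and so do those of $\mathbb E_\mu[\Phi_{t+1}Y^\top]$. By (1), $\Sigma U_t\subseteq U_t$. Therefore $U_{t+1}=U_t$, the claim holds, and the invariance passes to depth $t+1$.

Suppose instead that $\eta=1$. By (A), the coordinates of $\Phi_{t+1}$ lie in $V_t$. The function $Y-W_t^\top\Phi_{t+1}=r_t-h_t$ is orthogonal to $V_t$, so $\mathbb E_\mu[\Phi_{t+1}Y^\top]=\Sigma W_t$. This proves (2).

Let $\phi(s)=s/(s+\lambda)$. By (2) and Step 1, $\phi(\Sigma)$ maps $U_t$ bijectively onto $U_{t+1}$. For a unit vector $v\in U_t$, apply Chebyshev's association inequality to the increasing functions $s$ and $\phi(s)^2$, under the spectral measure of $\Sigma$ at $v$. It gives
$$v^\top\phi(\Sigma)\Sigma\phi(\Sigma)v\ge(v^\top\Sigma v)\,|\phi(\Sigma)v|^2.$$
Thus the bijection does not decrease Rayleigh quotients, and the claim follows from the Courant–Fischer theorem.

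Combining the claim with (6), once for the trace and once for the least eigenvalue, proves parts 1 and 2.

**Step 4: The limit.** Put $z_t=\operatorname{tr}\Sigma_t+\lambda$. Step 1 gives $W_t^\top W_t\succeq(c_0/z_t)I$, so $\|g_t\|^2\le z_t\|h_t\|^2/c_0$. By (1) and (5),
$$z_{t+1}\le(1+e_t)z_t+2\eta\lambda d,\qquad\text{with }e_t\ge0\text{ and }\sum_te_t<\infty.$$
For $t\ge t_0$, this yields $z_t\le(z_{t_0}+2\eta\lambda dt)\exp\big(\sum_{j\ge t_0}e_j\big)$. Letting $t$ and then $t_0$ tend to infinity gives $\limsup z_t/t\le2\eta\lambda d$.

Together with part 2, this shows that all $d$ eigenvalues of the compression of $\Sigma_t$ to $U_t$ equal $(2\eta\lambda+o(1))t$. The complementary diagonal block is bounded by part 1. The off-diagonal block is $O(\sqrt t)$ because $\Sigma_t\succeq0$. This proves part 3. ∎

## B. Calibration by a Random Neuron

In this section we prove Proposition 3.2. The first assertion follows from (5).

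Drop the index $t$ and put $H(v)=\langle r,k_v(F)\rangle$. Since $|k_v(z)|\le|z|$, we have $|H|\le4$. We may therefore assume that $\rho^2\le1/2$.

Let $u=W/|W|$, $\kappa=s|W|$ and $N=(I-P)\Phi/s$. Then
$$\Phi/s=uF/\kappa+N,\qquad\|F\|^2/\kappa^2=1-\|N\|^2.$$
Parts 1 and 2 of Theorem 3.1 give $\|N\|\le\rho$. Consequently $\|F\|\le\kappa$ and $\kappa^2\le2\|F\|^2\le8$.

Let $w$ be the first row of $B_t$ and $b$ the first entry of $b_t$. Put $\xi=w^\top u$ and $v=-\kappa b/\xi$. The corresponding preactivation is
$$\xi(F-v)/\kappa+w^\top N.$$
Both signs of this preactivation occur in the layer. Dividing the appropriate neuron by $|\xi|$ gives a function $\phi\in V_t$ with
$$\|\phi-k_v(F)/\kappa\|\le e:=\|w^\top N\|/|\xi|.$$
Now $r-h\perp V_t$, $\|r-h\|\le2$ and $\|k_v(F)/\kappa\|\le1$. Splitting $r=h+(r-h)$ therefore gives
$$|H(v)|/\kappa\le\|h\|+2\min(1,e)\le\|h\|+2e^{5/6}.$$

Since $N$ takes values in $u^\perp$, the variables $\xi$ and $\|w^\top N\|$ are conditionally independent. Also $\mathbf E_t\|w^\top N\|^2=\|N\|^2$ and $\mathbf E|\xi|^{-5/6}<\infty$. Hence $\mathbf E_te^{5/6}\le C\rho^{5/6}$.

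The threshold $v$ is Cauchy distributed with scale $\kappa$. Applying $\mathbf E_t$, we obtain
$$\int\frac{|H(v)|}{\kappa^2+v^2}\,dv\le C(\delta+\rho^{5/6}).$$
The result follows from $\kappa^2+v^2\le8(1+v^2)$. ∎

## C. Excess Risk Bound

### C.1 Preliminaries

In Definition 3.3 we have $\|F^*\|_4\le1$ and $|\varphi(0)|\le\|F^*\|+\|\theta\|\le2$. The following lemma constructs a smooth approximate inverse of the link.

**Lemma C.1.** *For every $\alpha\in(0,1]$ there is a function $\psi$ with Lipschitz derivative such that $|\psi(0)|\le3/\alpha$, $|\psi'|\le1/\alpha$, $|\psi''(v)|\le\alpha^{-2}\mathbf 1\{|v|\le5/\alpha\}$ almost everywhere, and*
$$(\varphi(z)-v)^2\le8(\varphi(z)-v)(z-\psi(v))+54\alpha(1+z^4)\qquad\text{for all }z,v.$$

*Proof.* Let $\bar z$ be $z$ clipped at $\pm1/\alpha$, and set
$$\gamma(z)=\varphi(\bar z)+\alpha z,\qquad\psi(v)=\frac1\alpha\int_v^{v+\alpha}\gamma^{-1}(y)\,dy.$$
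The difference quotients of $\gamma$ lie in $[\alpha,2]$. Outside $[-4/\alpha,4/\alpha]$, the derivative of $\gamma^{-1}$ equals $1/\alpha$. These facts give the bounds on $\psi'$ and $\psi''$. By monotonicity, $\gamma(\psi(v))\in[v,v+\alpha]$. In particular $\alpha|\psi(0)|\le|\gamma(\psi(0))-\gamma(0)|\le3$.

Put $e=z-\psi(v)$ and $A=\gamma(z)-\gamma(\psi(v))$, and write $\varphi(z)-v=A+\zeta$. Since $|z-\bar z|\le\alpha z^2$, we have $|\zeta|\le\alpha(z^2+|z|+1)$, and so $\zeta^2\le9\alpha^2(1+z^4)$.

The bounds on the difference quotients give $Ae\ge A^2/2$ and $Ae\ge\alpha e^2$. Hence
$$(A+\zeta)e\ge\frac{A^2}4+\frac{\alpha e^2}2+\zeta e\ge\frac{A^2}4-\frac{\zeta^2}{2\alpha}.$$
It follows that $(A+\zeta)^2\le2A^2+2\zeta^2\le8(A+\zeta)e+6\zeta^2/\alpha$. ∎

### C.2 Error on the Training Measure

Let $\nu$ be the training measure, which is either $\mu$ or the empirical measure $\widehat\mu$. In this subsection all norms and inner products refer to $\nu$, and $R_\nu$ denotes $R$ computed with these norms. Assume (B) and $\|Y\|\le2$. Put $\varepsilon=Y-F^*$ and
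$$\Xi=|\langle\varepsilon,1\rangle|+|\langle\varepsilon,\theta\rangle|+\sup_{t\le T}\sup_\zeta|\langle\varepsilon,\zeta(F_t)\rangle|,$$
where $\zeta$ ranges over 1-Lipschitz functions vanishing at zero. Note that $\Xi=0$ when $\nu=\mu$.

Fix $t<T$. Lemma C.1, applied with $z=\theta$ and $v=F_t$, gives
$$\|F^*-F_t\|^2\le8\langle r_t,\theta-\psi(F_t)\rangle+24\,\Xi/\alpha+54\alpha(1+\|\theta\|_4^4).$$

Every $\phi\in V_t$ satisfies $|\langle r_t,\phi\rangle|\le\|h_t\|\|\phi\|$. Applying $\mathbf E_t$ gives $|\langle r_t,\phi\rangle|\le\delta_t\|\phi\|$ for $\phi\in\{1,\ell,F_t\}$. If $\omega$ is the first row of $(C_t,c_t)$, then $\omega\sim\pi$ and $\sigma_\omega\in V_t$. Thus
$$|\langle r_t,\theta\rangle|\le\delta_t\|\ell\|+\mathbf E_t\big[|a(\omega)|\,\|\sigma_\omega\|\,\|h_t\|\big]\le\sqrt2R_\nu\delta_t.$$
Taylor's formula reads $\psi(z)=\psi(0)+\psi'(0)z+\int\psi''(v)k_v(z)\,dv$. Together with Proposition 3.2, it yields
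$$|\langle r_t,\psi(F_t)\rangle|\le C\alpha^{-4}(\delta_t+\rho_t^{5/6}).$$

To pass to the last iterate, write $J_t=J_t(1)$. By (3) and (4),
$$\|Y-F_T\|^2\le J_T\le J_t=\|Y-F_t\|^2+\langle r_t,F_t\rangle\le\|Y-F_t\|^2+2\delta_t.$$
Hence $\|F^*-F_T\|^2\le\|F^*-F_t\|^2+2\delta_t+4\Xi$. Combining the estimates gives
$$\|F^*-F_T\|^2\le C\Big[\alpha(1+\|\theta\|_4^4)+R_\nu\delta_t+\alpha^{-4}(\delta_t+\rho_t^{5/6})+\Xi/\alpha\Big].$$

Let $\mathcal G$ be the event that (B) holds and $\|Y\|\le2$. Since $\Delta\le1$, we have $T\ge2$, so there are at least $T/3$ integers $t\in[T/2,T)$. By (5), the average of $\mathbf E[\mathbf 1_{\mathcal G}\delta_t^2]$ over these integers is at most $12/(\eta T)$. For each of them, $\mathbf E\rho_t^2\le\Delta$. Finally, $\mathbf ER_\nu^2=R^2$ and $\mathbf E\|\theta\|_4^4\le1$. Averaging over $t$ and using the Cauchy–Schwarz and Jensen inequalities gives
$$\mathbf E\big[\mathbf 1_{\mathcal G}\|F^*-F_T\|^2\big]\le C\Big[\alpha+\alpha^{-4}\Delta^{5/12}+\mathbf E[\mathbf 1_{\mathcal G}\Xi]/\alpha\Big].\tag{7}$$
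For $\nu=\mu$, the choice $\alpha=\Delta^{1/12}$ proves Theorem 3.4(a).

### C.3 Generalization

We use two published results.

- Binary classifiers computed by a ReLU network with $K$ weights and $H$ layers, skip connections allowed, have VC dimension $O(KH\log K)$ (Bartlett et al., 2019).
- If a class of sets $\mathcal C$ has VC dimension at most $V$, with $V\ge1$, and $\xi\in L_2(\mu)$, then by van der Vaart & Wellner (1996, Theorems 2.6.7 and 2.14.1),

$$\mathbf E\sup_{A\in\mathcal C}\Big|\int_A\xi\,d(\widehat\mu-\mu)\Big|\le C\|\xi\|_{L_2(\mu)}\sqrt{V/n}.\tag{8}$$

Let $\mathcal N$ consist of all networks with our architecture and arbitrary weights. It contains $\pm F_0,\dots,\pm F_T$. A linear unit is the difference of two ReLU units, so these networks have $O(mqT)$ weights and $O(T)$ layers. The sets $\{F>v\}$, with $F\in\mathcal N$ and $v\in\mathbb R$, therefore have VC dimension $O(\mathcal V)$.

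**The noise term.** Here norms refer to $\widehat\mu$. Let $\Gamma=\sup_{F\in\mathcal N,\,v}|\langle\varepsilon,\mathbf 1\{F>v\}\rangle|$. Since $\mathbb E_\mu[\varepsilon\mid X]=0$, (8) gives $\mathbf E\Gamma\le C\sqrt{\mathcal V/n}$. On $\mathcal G$, the Hölder and Markov inequalities give, for $v>0$,
$$|\langle\varepsilon,\mathbf 1\{\pm F_t>v\}\rangle|\le\min\big(\Gamma,\ \|\varepsilon\|_4(2/v)^{3/2}\big).$$
Substitute this bound into the representation
$$\zeta(F_t)=\int_0^\infty\big[\zeta'(v)\mathbf 1\{F_t>v\}-\zeta'(-v)\mathbf 1\{-F_t>v\}\big]\,dv.$$
The result is $|\langle\varepsilon,\zeta(F_t)\rangle|\le12\,\Gamma^{1/3}\|\varepsilon\|_4^{2/3}$. We have $\mathbf E\|\varepsilon\|_4\le2$, and the other two terms of $\Xi$ have expectation $O(n^{-1/2})$. By Hölder's inequality,
$$\mathbf E[\mathbf 1_{\mathcal G}\Xi]\le C(\mathcal V/n)^{1/6}.$$
With $\alpha=\max(\Delta,\mathcal V/n)^{1/12}$, the right side of (7) is at most $C\alpha$.

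By Chebyshev's inequality, the event $\|Y\|>2$ has probability at most $1/(9n)$. On $\mathcal B$ we have $\|F_T-F^*\|\le\|Y\|+\|F^*\|$, and both norms on the right have fourth moment at most one. Replacing $\mathcal G$ by $\mathcal B$ in (7) thus costs only $O(n^{-1/2})$.

**From the sample to the population.** Let a bar denote clipping at $\pm M$, where $M=(n/\mathcal V)^{1/8}$. For $F\in\mathcal N$,
$$(\bar F-\bar F^*)^2=(M+\bar F^*)^2+\int_{-M}^M2(v-\bar F^*)\mathbf 1\{F>v\}\,dv.$$
Apply (8) to the first term and, for each $v$, to the integrand. This bounds the expected uniform deviation between the $\mu$- and $\widehat\mu$-integrals of the left side by $CM^2\sqrt{\mathcal V/n}$.

Clipping is a contraction, and $\|F^*-\bar F^*\|_{L_2(\mu)}^2\le M^{-2}$. Therefore
$$\mathbf E\big[\mathbf 1_{\mathcal B}\|\bar F_T-F^*\|_{L_2(\mu)}^2\big]\le2\,\mathbf E\big[\mathbf 1_{\mathcal B}\|F_T-F^*\|_{L_2(\widehat\mu)}^2\big]+C(\mathcal V/n)^{1/4}\le C\alpha.$$
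This proves Theorem 3.4(b). ∎

## D. Exact Dynamics on the Hard Instances

In this section we prove Theorem 4.1. Call $w\in\mathbb R^q$ *aligned* if $\min_{j\in S}|w_j|>L\max_{j\notin S}|w_j|$.

**Lemma D.1.** *If $w$ is not aligned, then $\mathbb E_\mu[\varepsilon_S\mid w^\top X]=0$. Moreover, $\mathbb E_\mu[\varepsilon_SX]=0$ and $\|\varepsilon_S\|^2=\epsilon_k$.*

*Proof.* For $s\in\mathbb R$, the quantity $\mathbb E_\mu[\varepsilon_Se^{isw^\top X}]$ is a linear combination of the two products
$$\prod_{j\in S}\chi(sw_j\pm2\beta)\prod_{j\notin S}\chi(Lsw_j).$$
A nonzero product requires $|sw_j|>\beta$ on $S$ and $L|sw_j|<\beta$ off $S$, which forces $w$ to be aligned. Uniqueness of the Fourier transform proves the first claim. The second follows because the vectors that are not aligned span $\mathbb R^q$. The third follows from $2\sin^2z=1-\cos2z$ and $\chi(4\beta)=0$. ∎

**Step 1: The trajectory.** Define
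$$a_0=1,\qquad a_{t+1}=a_t+\eta\lambda/a_t,\qquad D_t=I+(a_t-1)uu^\top.$$
Since $\eta\lambda\le1$, we have $a_{t+1}^2\le a_t^2+3\eta\lambda$. Thus $1\le a_t^2\le\Lambda$ for $t\le T$.

Consider the event that, for all $t<T$, no row of $B_tD_t$ or of $C_t$ is aligned. We show by induction that $\Phi_t=D_tX$ on this event.

Assume that this holds at depth $t$. Since $\Sigma_0u=u$, Lemma D.1 gives
$$W_t=\frac{a_t}{a_t^2+\lambda}\,u,\qquad r_t=\frac{\lambda}{a_t^2+\lambda}\,u^\top X+\varepsilon_S.$$
Each feature is a function of $w^\top X$ for some $w$ that is not aligned, so $\varepsilon_S\perp V_t$. The linear part of $r_t$ belongs to $V_t$. Hence $g_t=(\lambda/a_t)uu^\top X$, and $\Phi_{t+1}=D_{t+1}X$.

In particular, $F_T$ is linear. Its error is at least $\|\varepsilon_S\|^2=\epsilon_k$.

**Step 2: The probability of alignment.** There are $2mT=pT/2$ rows to consider. Each has law $N(0,I+(a^2-1)uu^\top)$ for some deterministic $a$ with $1\le a^2\le\Lambda$. Let $\xi$ be a standard Gaussian variable.

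Let $k=1$. Using $\mathbf P(|\xi|<z)\le z$ for each of the $q-1$ coordinates outside $S$, we see that a row is aligned with probability at most
$$\mathbf E(a|\xi|/L)^{q-1}\le(q\Lambda/L^2)^{(q-1)/2}.$$
Since $\tau\le qL^2$, a union bound proves (a).

Let $L=1$ and $K=\binom qk$. By exchangeability, a standard Gaussian vector is aligned with probability $1/K$. The density of a row $w$ relative to the standard Gaussian law is
$$a^{-1}\exp\big((1-a^{-2})(u^\top w)^2/2\big).$$
This is at most $K^{1-1/a^2}$ on the set $(u^\top w)^2\le2\log K$. The complement of that set has probability $\mathbf P(a^2\xi^2>2\log K)\le K^{-1/a^2}$. A row is therefore aligned with probability at most $2K^{-1/\Lambda}$, and a union bound proves (b).

**Step 3: Fixed features.** We use the standard dimension argument (see Kamath et al., 2020). Let $L=1$. For $S\ne S'$, both $2\beta(\mathbf 1_S+\mathbf 1_{S'})$ and $2\beta(\mathbf 1_S-\mathbf 1_{S'})$ have a coordinate of modulus at least $2\beta$. Hence $\langle\varepsilon_S,\varepsilon_{S'}\rangle=0$.

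Let $\Pi$ be the projection onto the sum of $V$ and the linear functions. This space has dimension at most $N+q$, so Bessel's inequality gives $\sum_S\|\Pi\varepsilon_S\|^2\le(N+q)\epsilon_k$. Averaging the inequality
$$\operatorname{dist}(Y_S,V)^2\ge\epsilon_k-\|\Pi\varepsilon_S\|^2$$
over $S$ completes the proof. ∎
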